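\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\lv}{\lVert}
\newcommand{\rv}{\rVert}
\newcommand{\by}{\mathbf{y}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\htheta}{\hat{\theta}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{A Short Proof of Benign Overfitting\\ in Two-Layer Linear Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterji, Long and Bartlett bounded the excess risk of the interpolant that gradient flow selects in a balanced two-layer linear network. We give a short proof of their theorem whose only probabilistic input is the Hanson--Wright inequality. One comparison between the population and sample covariances is used to control all three terms of the bound, so no earlier risk bound for linear regression is needed. The weight given to the initialization is found from the first-order optimality condition and eigenvalue interlacing. The argument proves somewhat more than the original: it needs no anti-concentration assumption, allows exponentially small failure probabilities, and sharpens the third term.
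\end{abstract}

\tableofcontents

\section{Introduction}

A predictor overfits benignly if it reproduces noisy training labels exactly and still has small test error. For the minimum $\ell_2$-norm interpolant in linear regression, the conditions for this are expressed through effective ranks of the covariance matrix \cite{BLLT20,TB23,LS22}.

When a linear map is parameterized as a network, training selects a different interpolant. Take a data matrix $X\in\R^{n\times p}$, responses $\by\in\R^n$, and a network $x\mapsto a^\top Wx$ whose initial weights are \emph{balanced}, meaning $aa^\top=WW^\top$. Write $\theta=W^\top a$ and suppose that $\theta(0)\neq0$. Azulay et al.\ \cite[Proposition~1]{AMN21} proved that if gradient flow on the squared loss converges to an interpolant, then its limit is
\begin{equation}\label{e:estimator}
\htheta=\argmin_{\theta\in\R^p}\ \lv\theta\rv^{3/2}-w^\top\theta\qquad\text{subject to}\quad X\theta=\by,
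\end{equation}
where $w$ is a multiple of $\theta(0)/\sqrt{\lv\theta(0)\rv}$.\footnote{The multiple is $3/2$ in \cite{AMN21} and $1$ in \cite{CLB22}. We allow any fixed $w\in\R^p$, which covers both.}

Chatterji, Long and Bartlett \cite[Theorem~3.1]{CLB22} bounded the excess risk of $\htheta$. They solve \eqref{e:estimator} in closed form, as the minimum-norm interpolant plus a random multiple of the projection of $w$ onto the null space of $X$. Most of their proof shows that this multiple concentrates, through a study of $\Tr((XX^\top)^{-1})$ and its expectation. The expectation requires a small-ball assumption and a new estimate of a least singular value, built on \cite{RV15}. They then import the bias and variance bounds of Tsigler and Bartlett \cite{TB23} and the covariance concentration theorem of Koltchinskii and Lounici \cite{KL17}. We know of no other proof of their theorem.

This paper proves the theorem without any of those ingredients. There are two steps. Let $s_k$ be the sum of the eigenvalues of the covariance $\Sigma$ beyond the largest $k$, for a suitable $k$. The first step is the inequality
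\begin{equation}\label{e:intro}
n\Sigma\preceq 4X^\top X+7s_kI_p .
\end{equation}
Its restrictions to the null space and to the row span of $X$ are two operator norm bounds, from which the bias and variance bounds follow in a few lines. The second step treats the random multiple. By the optimality condition it equals $\frac23\lv\htheta\rv^{1/2}$, and $\lv\htheta\rv$ is close to the least norm needed to interpolate the noise. That norm is easy to estimate, because interlacing places all but $k$ eigenvalues of $XX^\top$ near $s_k$. We never take the expectation of an inverse matrix, which is why anti-concentration is not needed.

The ingredients have precedents. We keep from \cite{CLB22} the three-term decomposition of the risk and the use of Hanson--Wright for the noise. The split at $k$, the concentration of the tail Gram matrix and its comparison with $XX^\top$ go back to \cite{BLLT20}, and the properties of $X$ that we use are of the kind used in \cite{TB23,LS22}. Comparisons like \eqref{e:intro} are standard for ridge regression \cite{HKZ14} and are coarse forms of ``optimistic rates'' \cite{ZKSS21}. Our derivation of \eqref{e:intro} is essentially the argument of Hinrichs et al.\ \cite[Proposition~10]{HKNPU21} for random sections of ellipsoids. The two operator norm bounds correspond to the two terms in a risk bound of Chinot and Lerasle \cite{CL20} for Gaussian designs. The factor $s_k/n$ for the null-space component also appears in the bounds of Chatterji and Long \cite{CL23} for deep linear networks, which do not show the gain from a good initialization. The squaring step in Lemma~\ref{l:bias_variance} is the rate-doubling argument of kernel interpolation \cite{Sch99}. Our contribution is to show that these elementary facts suffice for the whole theorem, including the bounds that it imports from \cite{TB23}.

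Section~\ref{s:prelim} fixes the model, and Section~\ref{s:main} states the result and deduces the theorem of \cite{CLB22}. The proof occupies Section~\ref{s:proof}, and Section~\ref{s:discussion} has closing comments. The two standard results that we quote are stated in Appendix~\ref{a:concentration}.

\section{Preliminaries}\label{s:prelim}

We stay close to the notation of \cite{CLB22} so that the statements can be compared directly.

\subsection{Notation}

The Euclidean, Frobenius and operator norms are $\lv\cdot\rv$, $\lv\cdot\rv_F$ and $\lv\cdot\rv_{op}$. The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$, and $\lv z\rv_M^2:=z^\top Mz$ when $M\succeq0$. For $z\in\R^p$ we write $z=z_{1:k}+z_{k+1:p}$, where the \emph{head} $z_{1:k}$ is supported on the first $k$ coordinates and the \emph{tail} $z_{k+1:p}$ on the others. Diagonal matrices are split in the same way, and $\Sigma_{1:k}^{-1}$ means $(\Sigma^{-1})_{1:k}$.

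\subsection{The setting}

Let $(x,y)\in\R^p\times\R$ be random, with $\Sigma:=\E[xx^\top]=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$ and $\lambda_1\ge\cdots\ge\lambda_p>0$. Let $\theta^\star$ minimize $\E[(y-x^\top\theta)^2]$. For positive constants $\sigma_x,\sigma_y,\sigma$ we assume that
\begin{itemize}
\item[(A.1)] the training pairs $(x_1,y_1),\ldots,(x_n,y_n)$ are independent copies of $(x,y)$;
\item[(A.2)] $\E[x]=0$ and $\E[y]=0$;
\item[(A.3)] $u:=\Sigma^{-1/2}x$ has independent coordinates, and $\E[e^{\phi u_j}]\le e^{\sigma_x^2\phi^2/2}$ for all $j$ and $\phi\in\R$;
\item[(A.5)] $\varepsilon:=y-x^\top\theta^\star$ satisfies $\E[e^{\phi\varepsilon}\mid x]\le e^{\sigma_y^2\phi^2/2}$ for all $\phi\in\R$;
\item[(A.6)] $\E[\varepsilon^2\mid x]=\sigma^2$.
\end{itemize}
The labels are those of \cite{CLB22}, whose small-ball assumption (A.4) we omit.

The matrix $X$ has rows $x_i^\top$, the vector $\by$ has entries $y_i$, and $\beps:=\by-X\theta^\star$. If $X$ has rank $n$, then \eqref{e:estimator} has exactly one solution, since its objective is strictly convex and coercive. Assumption (A.5) implies $\E[\varepsilon\mid x]=0$, so the excess risk on a fresh sample is
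\[
\mathsf{Risk}(\theta):=\E_{x,y}\left[(y-x^\top\theta)^2-(y-x^\top\theta^\star)^2\right]=\lv\theta-\theta^\star\rv_\Sigma^2 .
\]

\begin{definition}[\cite{BLLT20,CLB22}]
For $0\le j<p$ let
\[
s_j:=\sum_{i>j}\lambda_i,\qquad r_j:=\frac{s_j}{\lambda_{j+1}},\qquad R_j:=\frac{s_j^2}{\sum_{i>j}\lambda_i^2}.
\]
Fix a sufficiently large constant $b$. Let $k$ be the least $j$ with $r_j\ge bn$, or $\infty$ if there is none. When $k<\infty$, let
\[
\psi:=\frac{2\sqrt\sigma\,n^{1/4}}{3s_k^{1/4}}\,w .
\]
\end{definition}

Since $\sum_{i>k}\lambda_i^2\le\lambda_{k+1}s_k$, we have $R_k\ge r_k\ge bn$.

\section{Main results}\label{s:main}

The following bound is proved in Section~\ref{s:proof}.

\begin{theorem}\label{t:main}
Assume (A.1)--(A.3), (A.5) and (A.6). There are constants $c_0,c_1,c_2>0$, depending only on $\sigma_x,\sigma_y,\sigma$, with the following property. If $n\ge c_1k$ and $e^{-c_0n}\le\delta<1$, then with probability at least $1-12\delta$ the matrix $X$ has rank $n$ and
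\[
\mathsf{Risk}(\htheta)\le\mathsf{Bias}+\mathsf{Variance}+\mathsf{\Xi},
\]
where
\begin{align*}
\mathsf{Bias}&\le c_2\min\left\{\lv(\theta^\star-\psi)_{1:k}\rv_{\Sigma_{1:k}^{-1}}^2\left(\frac{s_k}{n}\right)^2+\lv(\theta^\star-\psi)_{k+1:p}\rv_{\Sigma_{k+1:p}}^2,\ \ \frac{\lv\theta^\star-\psi\rv^2s_k}{n}\right\},\\
\mathsf{Variance}&\le c_2\log(1/\delta)\left(\frac kn+\frac n{R_k}\right),\\
\mathsf{\Xi}&\le c_2\lv\psi\rv^2\left[\frac n{R_k}+\frac{n^2}{r_k^2}+\left(\lv\theta^\star\rv^2+\lv w\rv^4\right)\frac{s_k}n+\frac{\log(1/\delta)}n+\frac{k^2}{n^2}\right]\frac{s_k}{n}.
\end{align*}
\end{theorem}

The main theorem of \cite{CLB22} follows at once.

\begin{corollary}[{\cite[Theorem~3.1]{CLB22}}]\label{c:CLB}
If in addition $\lv\theta^\star\rv$ and $\lv w\rv$ are at most a constant, then Theorem~\ref{t:main} holds, for a larger $c_2$, with its last bound replaced by
\[
\mathsf{\Xi}\le c_2\lambda_1\lv\psi\rv^2\left[\frac n{R_k}+\frac{n^2}{r_k^2}+\frac{s_k}n+\frac{\log(1/\delta)}n+\frac{k^2}{n^2}\right]\max\left\{\sqrt{\frac{r_0}n},\frac{r_0}n,\sqrt{\frac{\log(1/\delta)}n}\right\}.
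\]
\end{corollary}

\begin{proof}
The factor $\lv\theta^\star\rv^2+\lv w\rv^4$ is bounded, and $s_k/n\le s_0/n=\lambda_1r_0/n$.
\end{proof}

The original theorem also assumes (A.4), $p\ge c(n+k)$ and $n\ge cs_k$, and it requires $\delta>e^{-c_0\sqrt n}$. None of these is imposed here. Theorem~\ref{t:main} also has no factor of $\lambda_1$ or $r_0$. For fixed $\delta$ and bounded $\lv\theta^\star\rv$ and $\lv\psi\rv$, its bound tends to zero whenever $k/n$, $s_k/n$ and $n/R_k$ do, however large the first $k$ eigenvalues are.

\begin{remark}
In \cite{CLB22} the two bounds on the bias are printed as a chain, $\mathsf{Bias}\le c\beta\le2c\lv v\rv^2s_k/n$, where $v=\theta^\star-\psi$ and $\beta$ is the first entry of our minimum. Theorem~\ref{t:main} gives both of these bounds on $\mathsf{Bias}$, with the same $c$. The comparison between the two bounds, however, needs a constant that depends on $b$, as it does in the derivation in \cite{CLB22}. A correct form is $\beta\le b\lv v\rv^2s_k/n$. It holds because $s_k/\lambda_i\le r_{i-1}<bn$ for $i\le k$, and $\lambda_i\le s_k/n$ for $i>k$.

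To see that $2$ does not suffice when $b>4$, take $p\ge bn+1$ and $\lambda_2=\cdots=\lambda_p=3n\lambda_1/(p-1)$. Then $k=1$, and $\beta=3\lv v\rv^2s_k/n$ for $v$ along the first coordinate.
\end{remark}

\section{Proof details}\label{s:proof}

Lemma~\ref{l:solution} describes $\htheta$ and leads to the three terms of the bound. Section~\ref{ss:design} isolates a likely event for $X$. On that event, Section~\ref{ss:bias} bounds the bias and variance, and Section~\ref{ss:gamma} controls the weight of the initialization. Section~\ref{ss:proof} collects the estimates. Throughout, we abbreviate
\[
\tau:=s_k/n,\qquad v:=\theta^\star-\psi,\qquad A:=XX^\top .
\]
When $A$ is invertible, we put $X^\dagger:=X^\top A^{-1}$ and $P:=I_p-X^\dagger X$. Then $P$ is the orthogonal projection onto the null space of $X$, and $\lv X^\dagger a\rv^2=a^\top A^{-1}a$ for $a\in\R^n$.

\paragraph{A note about constants.}
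We apply the Hanson--Wright inequality (Theorem~\ref{t:HW}) to the $np$ entries of $U:=X\Sigma^{-1/2}$ and, conditionally on $X$, to the $n$ entries of $\beps/\sigma$. In both cases the entries are independent and sub-Gaussian, with mean zero and variance one. Let $\kappa\ge1$ be a constant for which the inequality holds in both cases. We take $b\ge(32\kappa)^2$, $c_0:=1/(128\kappa^2)$ and $c_1:=3/c_0$, and assume $n\ge c_1k$.

\begin{lemma}\label{l:solution}
Suppose that $A$ is invertible, and let $\gamma:=(\sqrt\tau\,\lv\htheta\rv/\sigma)^{1/2}$. Then
\[
\htheta=X^\dagger\by+\gamma P\psi\qquad\text{and}\qquad\left|\lv\htheta\rv-\lv X^\dagger\beps\rv\right|\le\lv\theta^\star\rv+\lv w\rv^2 .
\]
\end{lemma}

\begin{proof}
The constraint gives $(I_p-P)\htheta=X^\dagger\by$. If $\htheta\ne0$, the gradient $\frac32\lv\htheta\rv^{-1/2}\htheta-w$ of the objective is orthogonal to the null space of $X$. Hence $P\htheta=\frac23\lv\htheta\rv^{1/2}Pw=\gamma P\psi$, which is also true if $\htheta=0$. This is the first claim. Next, $\lv X^\dagger\by\rv\le\lv\htheta\rv$, so by orthogonality
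\[
\lv\htheta\rv^2=\lv X^\dagger\by\rv^2+\tfrac49\lv\htheta\rv\lv Pw\rv^2\le\lv\htheta\rv\left(\lv X^\dagger\by\rv+\lv w\rv^2\right).
\]
Thus $0\le\lv\htheta\rv-\lv X^\dagger\by\rv\le\lv w\rv^2$. The second claim follows from $X^\dagger\by=X^\dagger\beps+(I_p-P)\theta^\star$.
\end{proof}

By the lemma, $\htheta-\theta^\star=-Pv+X^\dagger\beps+(\gamma-1)P\psi$. Therefore
\begin{equation}\label{e:decomposition}
\mathsf{Risk}(\htheta)\le\underbrace{3\lv Pv\rv_\Sigma^2}_{=:\,\mathsf{Bias}}+\underbrace{3\lv X^\dagger\beps\rv_\Sigma^2}_{=:\,\mathsf{Variance}}+\underbrace{3(\gamma-1)^2\lv P\psi\rv_\Sigma^2}_{=:\,\mathsf{\Xi}} .
\end{equation}

\subsection{Bounds on submatrices of \texorpdfstring{$X$}{X}}\label{ss:design}

Let $T:=U\Sigma_{k+1:p}U^\top$ be the contribution of the last $p-k$ columns of $X$ to $A$, and let
\[
\eta:=8\kappa\left(\sqrt{\frac n{R_k}}+\frac n{r_k}\right)\le\frac{16\kappa}{\sqrt b}\le\frac12 .
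\]

\begin{lemma}\label{l:design}
With probability at least $1-8e^{-c_0n}$, all of the following hold:
\begin{itemize}
\item[(a)] $\lv T-s_kI_n\rv_{op}\le\eta s_k$;
\item[(b)] $\lv Xz_{1:k}\rv^2\ge\frac n2\lv z_{1:k}\rv_\Sigma^2$ for every $z\in\R^p$;
\item[(c)] $\lv Xv_{k+1:p}\rv^2\le2n\lv v_{k+1:p}\rv_\Sigma^2$ and $\lv X\Sigma_{k+1:p}^{1/2}\rv_F^2\le2ns_k^2/R_k$.
\end{itemize}
\end{lemma}

\begin{proof}
For a unit vector $a\in\R^n$, the quantity $a^\top Ta$ is a quadratic form in the entries of $U$, with matrix $aa^\top\otimes\Sigma_{k+1:p}$. This matrix has trace $s_k$, Frobenius norm $s_k/\sqrt{R_k}$ and operator norm $s_k/r_k$. Theorem~\ref{t:HW} with $t=4n$ gives $|a^\top Ta-s_k|\le\eta s_k/2$, except with probability $2e^{-4n}$. By Lemma~\ref{l:net}, (a) fails with probability at most $2\cdot9^ne^{-4n}\le2e^{-n}$.

For a fixed matrix $M$ with $p$ rows, $\lv UM\rv_F^2$ is a quadratic form with matrix $I_n\otimes MM^\top$. This matrix has trace $n\lv M\rv_F^2$, Frobenius norm at most $\sqrt n\lv M\rv_F^2$ and operator norm at most $\lv M\rv_F^2$. Theorem~\ref{t:HW} with $t=2c_0n$ gives
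\[
\left|\lv UM\rv_F^2-n\lv M\rv_F^2\right|\le\tfrac n4\lv M\rv_F^2,
\]
except with probability $2e^{-2c_0n}$. The choices $M=\Sigma^{1/2}v_{k+1:p}$ and $M=\Sigma_{k+1:p}$ give (c).

Part (b) is trivial if $k=0$. Otherwise, let $M$ range over the vectors of Lemma~\ref{l:net} in $\R^k$, padded with zeros. Except with probability $2\cdot9^ke^{-2c_0n}\le2e^{-c_0n}$, the matrix $Z$ formed by the first $k$ columns of $U$ then satisfies $\lv Z^\top Z-nI_k\rv_{op}\le n/2$, which implies (b). The failure probabilities sum to at most $8e^{-c_0n}$.
\end{proof}

Call this event $\mathcal E$. It depends only on $X$. On $\mathcal E$ we have $A\succeq T\succeq\frac{s_k}2I_n$, so $A$ is invertible and $\lv A^{-1}\rv_{op}\le2/s_k$.

\subsection{Bounds on the bias and the variance}\label{ss:bias}

Both lemmas in this subsection are deterministic.

\begin{lemma}\label{l:comparison}
On $\mathcal E$, inequality \eqref{e:intro} holds, and
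\[
\lv\Sigma^{1/2}P\rv_{op}^2\le7\tau,\qquad\lv\Sigma^{1/2}X^\dagger\rv_{op}^2\le\frac{18}n .
\]
\end{lemma}

\begin{proof}
Let $z\in\R^p$. By (a), $\lv Xz_{k+1:p}\rv^2\le\mu_1(T)\lv z\rv^2\le\frac32s_k\lv z\rv^2$. So by (b),
\[
\lv z_{1:k}\rv_\Sigma^2\le\frac2n\lv Xz-Xz_{k+1:p}\rv^2\le\frac4n\lv Xz\rv^2+6\tau\lv z\rv^2 .
\]
Also $\lv z_{k+1:p}\rv_\Sigma^2\le\lambda_{k+1}\lv z\rv^2\le\tau\lv z\rv^2$, because $r_k\ge n$. Adding these gives
\[
\lv z\rv_\Sigma^2\le\frac4n\lv Xz\rv^2+7\tau\lv z\rv^2,
\]
which is \eqref{e:intro}. For the first norm bound, take $z$ in the range of $P$, where $Xz=0$. For the second, take $z=X^\dagger a$, for which $Xz=a$ and $\lv z\rv^2\le2\lv a\rv^2/s_k$.
\end{proof}

\begin{lemma}\label{l:bias_variance}
On $\mathcal E$,
\[
\lv Pv\rv_\Sigma\le7\tau\lv v_{1:k}\rv_{\Sigma_{1:k}^{-1}}+7\lv v_{k+1:p}\rv_{\Sigma_{k+1:p}}\qquad\text{and}\qquad\lv\Sigma^{1/2}X^\dagger\rv_F^2\le\frac{18k}n+\frac{8n}{R_k}.
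\]
\end{lemma}

\begin{proof}
Since $P=PP^\top$, Lemma~\ref{l:comparison} gives $\lv\Sigma^{1/2}P\Sigma^{1/2}\rv_{op}=\lv\Sigma^{1/2}P\rv_{op}^2\le7\tau$. Hence
\[
\lv Pv_{1:k}\rv_\Sigma=\lv(\Sigma^{1/2}P\Sigma^{1/2})\Sigma^{-1/2}v_{1:k}\rv\le7\tau\lv v_{1:k}\rv_{\Sigma_{1:k}^{-1}} .
\]
For the tail, we use $P=I_p-X^\dagger X$, Lemma~\ref{l:comparison} and (c):
\[
\lv Pv_{k+1:p}\rv_\Sigma\le\lv v_{k+1:p}\rv_\Sigma+\sqrt{18/n}\,\lv Xv_{k+1:p}\rv\le7\lv v_{k+1:p}\rv_\Sigma .
\]
The triangle inequality gives the first claim.

Each of the first $k$ rows of $\Sigma^{1/2}X^\dagger$ has squared norm at most $18/n$, by Lemma~\ref{l:comparison}. By (c), the other rows contribute
\[
\lv\Sigma_{k+1:p}^{1/2}X^\top A^{-1}\rv_F^2\le\frac4{s_k^2}\lv X\Sigma_{k+1:p}^{1/2}\rv_F^2\le\frac{8n}{R_k}.\qedhere
\]
\end{proof}

\subsection{Concentration of \texorpdfstring{$\gamma$}{gamma}}\label{ss:gamma}

\begin{lemma}\label{l:gamma}
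Let $0<t\le n$, and condition on any $X$ for which $\mathcal E$ holds. With probability at least $1-2e^{-t}$,
\[
|\gamma-1|\le\frac kn+2\eta+4\kappa\sqrt{\frac tn}+\frac{\sqrt\tau}\sigma\left(\lv\theta^\star\rv+\lv w\rv^2\right).
\]
\end{lemma}

\begin{proof}
The matrix $A-T$ is positive semidefinite and has rank at most $k$. By the min-max principle, $\mu_n(T)\le\mu_i(A)\le\mu_1(T)$ for all $i>k$. For these $i$, (a) gives $|s_k/\mu_i(A)-1|\le2\eta$. For $i\le k$ we have $0<s_k/\mu_i(A)\le2$. So $Q:=\tau A^{-1}$ satisfies
\[
|\Tr(Q)-1|\le\frac1n\sum_{i=1}^n\left|\frac{s_k}{\mu_i(A)}-1\right|\le\frac kn+2\eta,\qquad\lv Q\rv_{op}\le\frac2n,\qquad\lv Q\rv_F\le\frac2{\sqrt n}.
\]
Let $q:=\sqrt\tau\,\lv X^\dagger\beps\rv/\sigma$, so that $q^2=(\beps/\sigma)^\top Q(\beps/\sigma)$. By Theorem~\ref{t:HW}, with probability at least $1-2e^{-t}$,
\[
|q^2-1|\le\frac kn+2\eta+4\kappa\sqrt{\frac tn}.
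\]
Lemma~\ref{l:solution} says that $|\gamma^2-q|\le\sqrt\tau\,(\lv\theta^\star\rv+\lv w\rv^2)/\sigma$. Since $\gamma$ and $q$ are nonnegative,
\[
|\gamma-1|\le|\gamma^2-1|\le|\gamma^2-q|+|q-1|\le|\gamma^2-q|+|q^2-1|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:proof}

\begin{proof}
There is nothing to prove unless $\delta<1/12$, so we may assume that $t:=\log(1/\delta)$ satisfies $1\le t\le c_0n\le n$. By Lemma~\ref{l:design}, $\mathcal E$ fails with probability at most $8\delta$. Condition on an $X$ for which $\mathcal E$ holds, and consider the three terms of \eqref{e:decomposition}.

\emph{Bias.} Lemma~\ref{l:bias_variance} gives the first entry of the minimum. Lemma~\ref{l:comparison} gives the second, $\mathsf{Bias}\le21\tau\lv v\rv^2$.

\emph{Variance.} We have $\mathsf{Variance}=3\beps^\top C\beps$ with $C:=(X^\dagger)^\top\Sigma X^\dagger\succeq0$. Both $\lv C\rv_F$ and $\lv C\rv_{op}$ are at most $\Tr(C)=\lv\Sigma^{1/2}X^\dagger\rv_F^2$. By Theorem~\ref{t:HW} and Lemma~\ref{l:bias_variance}, except with probability $2\delta$,
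\[
\mathsf{Variance}\le3\sigma^2\left(1+\kappa\sqrt t+\kappa t\right)\Tr(C)\le9\kappa\sigma^2t\left(\frac{18k}n+\frac{8n}{R_k}\right).
\]

\emph{The term $\mathsf{\Xi}$.} Lemma~\ref{l:comparison} gives $\mathsf{\Xi}\le21\tau\lv\psi\rv^2(\gamma-1)^2$. Squaring the bound of Lemma~\ref{l:gamma} shows that, except with probability $2\delta$,
\[
(\gamma-1)^2\le c\left[\frac{k^2}{n^2}+\frac n{R_k}+\frac{n^2}{r_k^2}+\frac tn+\left(\lv\theta^\star\rv^2+\lv w\rv^4\right)\tau\right],
\]
where $c$ depends only on $\kappa$ and $\sigma$.

These are the claimed bounds, and the total failure probability is at most $12\delta$.
\end{proof}

\section{Discussion}\label{s:discussion}

The proof separates the role of the network from that of the data. The objective in \eqref{e:estimator} is used only in Lemma~\ref{l:solution}, which says that $\htheta$ is the interpolant nearest to $\gamma\psi$. The distribution of the covariates is used only in Lemma~\ref{l:design}. The same bounds therefore hold, with probability at least $1-4\delta$ over the noise, for any fixed design with properties (a)--(c).

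We do not recover the auxiliary results of \cite{CLB22} on $\E[\Tr(A^{-1})]$ and on the lower tail of the least singular value. They cannot hold under our assumptions: if $u$ consists of random signs, then $A$ is singular with positive probability. The risk bound does not depend on them, and it now covers such discrete covariates.

\appendix
\section{Concentration inequalities}\label{a:concentration}

The first result is the Hanson--Wright inequality, with its tail bound solved for the deviation.

\begin{theorem}[{\cite[Theorem~1.1]{RV13}}]\label{t:HW}
For every $K>0$ there is a constant $\kappa$ such that the following holds. Let $\xi\in\R^d$ have independent coordinates with mean zero and variance one, and suppose that $\E[e^{\phi\xi_i}]\le e^{K^2\phi^2/2}$ for all $i$ and $\phi\in\R$. For every fixed $Q\in\R^{d\times d}$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
|\xi^\top Q\xi-\Tr(Q)|\le\kappa\left(\sqrt t\,\lv Q\rv_F+t\lv Q\rv_{op}\right).
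\]
\end{theorem}

The second is the usual bound from a $1/4$-net of the sphere.

\begin{lemma}[{\cite[Lemmas~5.2 and~5.4]{Ver12}}]\label{l:net}
For every $d\ge1$ there is a set $\mathcal N$ of at most $9^d$ unit vectors in $\R^d$ such that $\lv Q\rv_{op}\le2\max_{a\in\mathcal N}|a^\top Qa|$ for all symmetric $Q\in\R^{d\times d}$.
\end{lemma}

\end{document}
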